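\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{remark}{Remark}
\newtheorem{procedure}{Procedure}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\Large\bf Dose-Dependent Matching in Observational Studies with Continuous Treatments: Selection-Corrected Estimation and Inference without Independence across Matched Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
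\maketitle

\begin{abstract}
Non-bipartite matching algorithms often use the treatment doses to decide who is paired with whom. The confidence interval of Frazier, Heng and Zhou for the sample average treatment effect assumes that dose assignments remain independent across the selected pairs, with the probabilities they had before selection. We show that its coverage can tend to zero under their own caliper, and we remove the assumption. We keep their setting of independent doses before matching, no unmeasured confounding and a known generalized propensity score, and allow any matching algorithm that is blind to outcomes. When each unit has boundedly many candidate partners and two regularity conditions hold, a reweighted Neyman estimator gives an asymptotically valid interval, with $95\%$ critical value $2.34$ (or $4.47$ for a polynomial-time version under overlap). Under the independence assumption it reduces to their estimator, and their theorem follows under weaker conditions. For outcomes with a known bound, we also give a polynomial-time interval that is valid in finite samples for every algorithm. Under overlap, with $N$ units and at most $\Delta$ candidate partners per unit, its expected length for the total effect is $O(\sqrt{N\Delta\log 2\Delta})$. This order, capped at $N$, is optimal in the worst case over algorithms. Coverage averages over the doses and is not conditional on the realized match.
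\end{abstract}

\section{Introduction}

Non-bipartite matching pairs units with similar covariates and different treatment doses, so that the data can be analyzed like a paired experiment (Lu et al., 2001; Baiocchi et al., 2010). When covariates are matched inexactly, the two members of a pair are not equally likely to hold the higher dose. Frazier, Heng and Zhou (2024), henceforth FHZ, correct for this by inverse probability weighting within pairs. Their Theorem~1 gives an asymptotically valid interval for the sample average treatment effect (SATE) when the generalized propensity score is known and assignments are independent across matched pairs.

However, the pairs are often chosen by looking at the doses. Exchanging the doses within a pair may then change the match, a phenomenon called $Z$-dependence (Pimentel and Huang, 2024; see also Pashley et al., 2021). For binary treatments, Pimentel and Yu (2024) account for it when testing sharp nulls after optimal matching on a univariate score. Jin (2026), following Guo and Rothenh\"ausler (2023), proves the validity of paired inference after optimal quadratic matching, in a smooth super-population model with at most three covariates. Zhu et al.\ (2023) allow an estimated parametric propensity score in inference for the SATE, but assume independence across matched sets. Heng et al.\ (2026) also address unknown scores. We know of no earlier informative interval for the SATE that allows both unrestricted effect heterogeneity and a general dose-dependent matching algorithm.

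\subsection{Motivation: A Caliper That Destroys Coverage}

The caliper of FHZ forbids a pair when one of its two assignment probabilities is below a threshold. This rule is symmetric in the two doses of the pair, so it may look harmless. But a unit's dose also determines which \emph{other} partners it is allowed.

\begin{proposition}\label{prop:fail}
There is a sequence of studies with independent doses, bounded outcomes and no unmeasured confounding that has the following property. After optimal matching with the caliper of FHZ at threshold $0.1$, with the true score used throughout, their three regularity conditions hold almost surely, yet the coverage of their interval tends to zero.
\end{proposition}

This does not contradict their theorem. It shows that its hypothesis on post-matching assignments cannot simply be dropped, even for the design it accompanies. All proofs are in Appendix~A.

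\subsection{Our Contributions}

We leave the matching algorithm and the estimand unchanged, and alter only the weights and the interval. Except in Corollary~\ref{cor:unknown}, the score is known.

First, we prove a comparison result (Proposition~\ref{prop:couple}). Let a subset of disjoint candidate pairs be selected by an arbitrary function of all the assignments. Then there are weights whose estimation error is dominated, in convex order, by a sum of independent variables whose variance is the Neyman bound for the candidate pairs. No stability or locality of the algorithm is needed. With boundedly many candidate partners per unit and two regularity conditions, this gives an asymptotically valid interval (Theorem~\ref{thm:main}). That theorem contains the theorem of FHZ as a special case.

Second, for outcomes with a known bound, we give a polynomial-time interval with finite-sample coverage for every algorithm (Theorem~\ref{thm:finite}). Under overlap, it has root-$N$ length if the number of candidate partners is bounded. The same holds with no restriction on candidates if the nearest-neighbor rank of the chosen partner has a bounded moment of order greater than one.

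Third, for bounded outcomes under overlap, we determine the worst-case cost of dose-dependent matching. Allowing $\Delta$ candidate partners multiplies the optimal length by a factor of order $\sqrt{\Delta\log2\Delta}$, until the interval becomes trivial (Theorem~\ref{thm:lower}).

The closest methodological work is that of Chen et al.\ (2020), extended by Brown-Cohen (2021). They estimate the mean of a random target set from a random sample with worst-case data values, using weights computed by semidefinite programming from simulated samples. Procedure~\ref{proc} is a version of their method. Their guarantee is relative to the best linear estimator, whereas we bound the error itself, uniformly over selection rules.

\section{Review of Inference after Inexact Non-Bipartite Matching}

\subsection{Review of the Matching Framework}

Units $n=1,\dots,N$ have fixed covariates $\mathbf{x}_n$ and fixed measurable potential outcome functions $Y_n(\cdot)$. Given these, the doses $Z_n$ are independent with densities $f(\cdot|\mathbf{x}_n)$, positive on a common interval. This expresses the absence of unmeasured confounding, and $f$ is the generalized propensity score. We observe $Z_n$ and $Y_n(Z_n)$ for every unit.

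A \emph{matching algorithm} is any measurable map from the doses to a set $M$ of disjoint pairs. It may use the covariates but not the outcomes, and any random seed is held fixed. In particular, it may estimate a score, impose calipers, rematch until a balance check is passed, or discard units. It has \emph{degree} $\Delta$ if all the pairs it can output lie in a known graph of maximum degree at most $\Delta$ that does not depend on the doses. Matching restricted to mutual $\Delta$-nearest neighbors is an example. Every algorithm has degree $N-1$.

\subsection{Review of Bias-Corrected Estimation and Inference Assuming Independence}\label{sec:review}

Let $e$ be any pair, with units $e1,e2$ in index order and doses $z_e^*<z_e^{**}$. Its \emph{orientation} $B_e\in\{1,2\}$ identifies the unit with the higher dose. Put
\[
p_{e1}=\frac{f(z_e^{**}|\mathbf{x}_{e1})f(z_e^{*}|\mathbf{x}_{e2})}{f(z_e^{**}|\mathbf{x}_{e1})f(z_e^{*}|\mathbf{x}_{e2})+f(z_e^{*}|\mathbf{x}_{e1})f(z_e^{**}|\mathbf{x}_{e2})},\qquad p_{e2}=1-p_{e1},
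\]
\[
D_{e1}=Y_{e1}(z_e^{**})-Y_{e2}(z_e^*),\qquad D_{e2}=Y_{e2}(z_e^{**})-Y_{e1}(z_e^*).
\]
Only $D_{e,B_e}$ is observed. Let $\mu_e=D_{e1}+D_{e2}$ and $V_e=D_{e,B_e}/p_{e,B_e}$. The SATE is
\[
\lambda=T/W,\qquad T=\sum_{e\in M}\mu_e,\qquad W=2\sum_{e\in M}(z_e^{**}-z_e^*).
\]
Since $W$ is observed, we state intervals for the total effect $T$. Dividing by $W$ gives intervals for $\lambda$. When $W$ has order $N$, length $\sqrt N$ for $T$ means length $N^{-1/2}$ for $\lambda$.

The estimator of FHZ is $\widehat\lambda_*=W^{-1}\sum_{e\in M}V_e$. Let $I=|M|$, and let $H$ be the projection onto the columns of an $I\times L$ matrix $Q$, with diagonal entries $h_e$. Following Fogarty (2018), their standard error is $S_*=W^{-1}\|(\Id-H)V^\circ\|$, where $V^\circ_e=V_e/\sqrt{1-h_e}$. With $\zeta=\Phi^{-1}(1-\alpha/2)$, they show that $\widehat\lambda_*\pm\zeta S_*$ has asymptotic coverage at least $1-\alpha$ under the following hypothesis.
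\begin{quote}
(H) Given $M$ and the unordered doses of its pairs, the orientations $B_e$, $e\in M$, are independent with $\P(B_e=j)=p_{ej}$.
\end{quote}
They also impose three regularity conditions. The first says that no pair dominates the variance. The second bounds the average fourth powers of the possible values of $V_e$ and of each column of $Q$. The third requires that $I^{-1}\sum\mu_e^2$ and $I^{-1}\sum\Var(V_e)$ have positive limits, that $I^{-1}Q^\top\mu$ converges, and that $I^{-1}Q^\top Q$ has an invertible limit.

\section{Our Proposed Methods for Inference after Dose-Dependent Matching}

Instead of conditioning on the selected pairs, we split the \emph{candidate} pairs into groups within which independence is guaranteed. A \emph{layer system} consists of $\sigma$-fields $\cG_c$ generated by functions of the doses and $\cG_c$-measurable sets $\cL_c$ of disjoint pairs, $c=1,\dots,\chi$, with three properties.
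\begin{enumerate}
\item[(i)] No pair belongs to two layers, and $M\subseteq\bigcup_c\cL_c$.
\item[(ii)] $\cG_c$ determines the unordered doses of the pairs in $\cL_c$. It also determines a known function $a:\{1,2\}^{\cL_c}\to\{0,1\}^{\cL_c}$ with $a_e(B)=\one\{e\in M\}$, where $B=(B_e)_{e\in\cL_c}$.
\item[(iii)] Given $\cG_c$, the $B_e$, $e\in\cL_c$, are independent with $\P(B_e=j)=p_{ej}$.
\end{enumerate}
Hypothesis (H) says that $M$ is itself a single layer, with $a\equiv1$. We say that an algorithm has \emph{overlap} $\varepsilon$ if it outputs only pairs with $\min(p_{e1},p_{e2})\ge\varepsilon$. This holds for a caliper based on the true score. If $f$ is bounded above and away from zero, it holds for every algorithm.

\begin{proposition}\label{prop:layers}
Every algorithm of degree $\Delta$ has a layer system with $\chi\le\Delta+1$, in which $a(b)$ is computed by one run of the algorithm. Under overlap $\varepsilon$, the layers can be taken to contain only pairs with $\min(p_{e1},p_{e2})\ge\varepsilon$.
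\end{proposition}

Whenever overlap is assumed, we use such layers. Splitting a dependent sum by a coloring is a classical device (Janson, 2004). The remaining difficulty is that each $a_e$ may depend on all the orientations in its layer.

\subsection{Part One: A Selection-Corrected Neyman Estimator}

Fix a layer with $n$ pairs and condition on its $\sigma$-field. For weights $w_e(b)$, define the error vector $r(b)\in\mathbb{R}^{2n}$ by
\begin{equation}\label{eq:r}
r_{e,b_e}(b)=w_e(b)-a_e(b),\qquad r_{e,3-b_e}(b)=-a_e(b).
\end{equation}
For every $y\in\mathbb{R}^{2n}$,
\begin{equation}\label{eq:id}
\sum_e w_e(B)\,y_{e,B_e}-\sum_e a_e(B)(y_{e1}+y_{e2})=r(B)^\top y .
\end{equation}
Thus the algorithm controls the unobserved half of $r$, and the analyst controls the observed half. Candidate pairs that were not selected may receive weight.

We compare $r(B)$ with a reference vector $R$ whose blocks $R_e\in\mathbb{R}^2$ are independent. Let $X_{ej}=\one\{B_e=j\}/p_{ej}-1$. The law of $R_e$ is the mixture that gives weight $p_{e2}$ to the law of $(X_{e1}/p_{e2},0)$ and weight $p_{e1}$ to the law of $(0,X_{e2}/p_{e1})$. Direct calculation gives
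\begin{equation}\label{eq:R}
\E R_{ej}=0,\qquad R_{e1}R_{e2}=0,\qquad \E R_{ej}^2=\frac1{p_{ej}},\qquad |R_{ej}|\le\frac1{\min(p_{e1},p_{e2})}.
\end{equation}

\begin{proposition}\label{prop:couple}
For every function $a:\{1,2\}^n\to\{0,1\}^n$ there are weights $0\le w_e(b)\le1/p_{e,b_e}$, depending only on $a$ and the $p_{ej}$, such that
\[
\E F(r(B))\le \E F(R)\qquad\text{for every convex }F:\mathbb{R}^{2n}\to\mathbb{R}.
\]
In particular, $\E r(B)=0$ and
\begin{equation}\label{eq:var}
\E\{r(B)^\top y\}^2\le\sum_{e,j}y_{ej}^2/p_{ej}\qquad\text{for all }y.
\end{equation}
If $a\equiv1$, then $w_e(b)=1/p_{e,b_e}$.
\end{proposition}

For $y=D$, the right side of \eqref{eq:var} is $\sum_e\E V_e^2$, the uncentered Neyman bound for a study that keeps every pair in the layer. The proof proceeds one pair at a time, like that of the contraction principle (Ledoux and Talagrand, 1991). It then constructs a martingale coupling by separation, as in Strassen (1965). The weights solve a finite linear feasibility problem, whose size is exponential in $n$.

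To include covariate adjustment, let $Q_c$ be a known $\cG_c$-measurable matrix with one row per pair of $\cL_c$ and at most $L$ columns, and let $H_c$ project onto its columns. Write $V_c=(V_e)_{e\in\cL_c}$ and $\widehat V_c=H_cV_c$. With $a_e$ and $w_e$ evaluated at the observed orientations, the \emph{selection-corrected Neyman estimator} and its standard error are
\begin{equation}\label{eq:That}
\widehat T=\sum_c\sum_{e\in\cL_c}\big\{a_e\widehat V_e+w_e\,p_{e,B_e}(V_e-\widehat V_e)\big\},\qquad S=\sum_c\|V_c-\widehat V_c\|.
\end{equation}
For the regularity conditions, let $\mu_c=(\mu_e)_{e\in\cL_c}$ and $m_c=(m_e)_{e\in\cL_c}=H_c\mu_c$, and put
\[
y_{ej}=D_{ej}-p_{ej}m_e,\qquad \sigma_c^2=\sum_{e\in\cL_c}\sum_j \frac{y_{ej}^2}{p_{ej}}=\E\big(\|V_c-m_c\|^2\,\big|\,\cG_c\big),\qquad\sigma=\sum_c\sigma_c .
\]

\begin{condition}[No Extreme Candidate Pairs]\label{c1}
As $N\to\infty$, $\chi$ and $L$ are bounded, $\P(\sigma>0)\to1$, and $\beta/\sigma\to0$ in probability. Here $\beta$ is the largest value of $|y_{ej}|/\min(p_{e1},p_{e2})$ in any layer.
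\end{condition}

\begin{condition}[Stable Layer Shares]\label{c2}
There are nonrandom $\omega_c\ge0$, which sum to one and may depend on $N$, such that $\max_c|\sigma_c/\sigma-\omega_c|\to0$ in probability.
\end{condition}

\begin{theorem}\label{thm:main}
Let the score be known, fix $\alpha\in(0,1)$, and use the weights of Proposition~\ref{prop:couple}.

\emph{(a)} For any matching algorithm and any layer system satisfying Conditions~\ref{c1} and~\ref{c2},
\[
\liminf_{N\to\infty}\P\big(|\widehat T-T|\le t_\alpha S\big)\ge1-\alpha,\qquad t_\alpha=2\phi(\zeta)/\alpha,
\]
where $\phi$ is the standard normal density. For example, $t_{0.05}\approx2.34$.

\emph{(b)} Suppose that \emph{(H)} holds, and take $M$ as the only layer. Then $\widehat T=W\widehat\lambda_*$. Conditionally on $\cG_1$, along any sequence with $L$ bounded and $\max_{e,j}|y_{ej}|/(p_{ej}\sigma)\to0$, the interval $\widehat T\pm\zeta S$ has asymptotic coverage at least $1-\alpha$. The second and third conditions of FHZ imply this requirement and also $WS_*/S\to1$ in probability, so their Theorem~1 follows.
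\end{theorem}

\begin{remark}\label{rem:suff}
The conditions place no restriction on how the algorithm chooses among the candidates. They hold for the layers of Proposition~\ref{prop:layers} if the outcomes and the degree are bounded, the overlap is fixed, each $Q_c$ is an intercept, and $\P(\sigma^2\ge N/C)\to1$ for some constant $C$. In that case $S=O(\sqrt N)$. This covers the example behind Proposition~\ref{prop:fail}, which has degree two.
\end{remark}

\subsection{Part Two: Polynomial-Time Weights and Finite-Sample Inference}

The second-moment part of Proposition~\ref{prop:couple} can be obtained by rerunning the algorithm on simulated orientations.

\begin{procedure}\label{proc}
Fix an integer $K\ge1$. For each layer $c$, do the following.
\begin{enumerate}
\item Draw $K-1$ orientation vectors independently from the law in (iii), add the observed one, and shuffle uniformly. Call the resulting list $b^1,\dots,b^K$, and compute each $a(b^k)$.
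\item Choose real weight vectors $w^1,\dots,w^K$, with error vectors $r^k$ as in \eqref{eq:r}, and a diagonal matrix $\Lambda_c$, to minimize $\tr\Lambda_c$ subject to
\[
K^{-1}\textstyle\sum_k r^k(r^k)^\top\preceq\Lambda_c .
\]
\item Return the weights at the position of the observed vector.
\end{enumerate}
In the \emph{restricted} version, $\Lambda_c$ must be a multiple of $\diag(1/p_{ej})$.
\end{procedure}

By a Schur complement, step 2 is a semidefinite program of size polynomial in $N$ and $K$. By polynomial time we mean polynomially many runs of the matching algorithm and one such program per layer. Step 2 does not know which vector was observed. Hence, for every $\cG_c$-measurable $y$, the returned error vector satisfies
\begin{equation}\label{eq:cert}
\E\{(r^\top y)^2\mid\cG_c,b^1,\dots,b^K\}=K^{-1}\textstyle\sum_k\{(r^k)^\top y\}^2\le y^\top\Lambda_cy .
\end{equation}

\begin{proposition}\label{prop:poly}
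Assume Conditions~\ref{c1} and~\ref{c2} and fixed overlap. Compute \eqref{eq:That} with the weights of the restricted Procedure~\ref{proc}, where $K/(N\log N)\to\infty$. Then $\widehat T\pm\alpha^{-1/2}S$ has asymptotic coverage at least $1-\alpha$.
\end{proposition}

The standard error $S$ charges for every candidate pair, however rarely it is selected. The unrestricted procedure adapts to rarely used layers, and it needs no bound on their number. With its weights, and nonrandom $\pi_c>0$ that sum to one, define
\[
\widetilde T=\sum_c\sum_{e\in\cL_c}w_eD_{e,B_e},\qquad \widetilde S^2=4\sum_c\tr\Lambda_c/\pi_c .
\]
Let each unit order the others by a covariate distance that does not involve the doses, breaking ties by index. Let $\rk(e)$ be the larger of the two positions that the units of $e$ occupy in each other's lists.

\begin{theorem}\label{thm:finite}
Suppose that the score is known and $|Y_n(z)|\le1$ for all $n$ and $z$.

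\emph{(a)} For every $N$, $K$, matching algorithm and layer system,
\[
\P\big(|\widetilde T-T|\le\alpha^{-1/2}\widetilde S\big)\ge1-\alpha\qquad\text{and}\qquad \E(\widetilde T-T)^2\le\E\widetilde S^2 .
\]

\emph{(b)} Let the algorithm have degree $\Delta\le N-1$ and overlap $\varepsilon$, and let $K\ge N^5$. With the layers of Proposition~\ref{prop:layers} and $\pi_c=1/\chi$,
\[
\E\widetilde S^2\le C_\varepsilon N\Delta\log2\Delta .
\]

\emph{(c)} Let the algorithm have any degree and overlap $\varepsilon$, and let $K\ge N^5$. Suppose that $\E\sum_{e\in M}\rk(e)^{1+\delta}\le C_1N$ for some $\delta\in(0,1]$. Form the layers by coloring all pairs greedily in order of rank, and take $\pi_c\propto c^{-1-\delta/2}$. Then $\E\widetilde S^2\le CN$, where $C$ depends only on $\varepsilon$, $\delta$ and $C_1$.
\end{theorem}

The factor $\Delta\log2\Delta$ is necessary, even for nonlinear procedures and even when every $p_{ej}$ equals $1/2$.

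\begin{theorem}\label{thm:lower}
There are absolute constants $C$ and $N_0$ with the following property. Let $N\ge N_0$ and $1\le\Delta\le N-1$, and let the doses be independent and uniform on $[0,1]$. There is an algorithm of degree $\Delta$ such that any interval, possibly randomized, that covers $T$ with probability at least $3/4$ for all potential outcomes bounded by $1$ has expected length at least
\[
C^{-1}\min\big\{N,\sqrt{N\Delta\log2\Delta}\big\}
\]
for some such potential outcomes.
\end{theorem}

The interval $[-2N,2N]$ always covers $T$. Thus, for fixed $\alpha\le1/4$ and $\varepsilon\le1/2$, Theorems~\ref{thm:finite} and~\ref{thm:lower} determine the optimal worst-case length up to constants. For a guarantee over all algorithms of degree $\Delta$, length $O(\sqrt N)$ is attainable exactly when $\Delta$ is bounded. Length $o(N)$ is attainable exactly when $\Delta\log2\Delta=o(N)$. The same construction shows that Theorem~\ref{thm:finite}(c) fails for $\delta=0$, whatever interval is used.

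Finally, an unknown parametric score can be handled by a union of intervals, an idea of Berger and Boos (1994) that is related to the approach of Heng et al.\ (2026).

\begin{corollary}\label{cor:unknown}
Let $|Y_n(z)|\le1$ and let the algorithm have bounded degree. Suppose that the doses lie in $[0,1]$ and that $f=f_\theta$ for an unknown $\theta\in\Theta\subseteq\mathbb{R}^d$, with $d$ fixed. Suppose that, uniformly on $\Theta$,
\[
C_1^{-1}\le f_{\theta'}\le C_1,\qquad |f_{\theta'}-f_{\theta''}|\le C_1\|\theta'-\theta''\|.
\]
Let $\widehat\Theta$ contain $\theta$ with probability at least $1-\gamma$, and let $\sup_{\theta'\in\widehat\Theta}\|\theta'-\theta\|=O_P(N^{-1/2})$. Fix $\delta\in(0,1]$ and a maximal $\delta N^{-1/2}$-separated grid in $\Theta$. Compute the interval of Theorem~\ref{thm:finite}(b) at each grid point within $\delta N^{-1/2}$ of $\widehat\Theta$. The convex hull of these intervals has length $O_P(\sqrt N)$. It covers $T$ with probability at least $1-\alpha-\gamma-C\delta$, where $C$ depends only on $C_1$.
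\end{corollary}

\section{Conclusion and Discussion}

Independence across matched pairs is not needed for design-based inference on the SATE. For bounded outcomes under overlap, the worst-case cost of dose-dependent matching is governed by how many partners a unit could have received, however intricate the rule that chooses among them.

The results have limits. Outside Theorem~\ref{thm:main}(b), coverage is not conditional on the realized match. The constants are conservative: we add standard errors across layers, and we do not know whether $t_\alpha$ can be lowered to $\zeta$ or attained in polynomial time. For unrestricted optimal matching, Theorem~\ref{thm:finite} guarantees coverage, but we have not shown that the rank condition for root-$N$ length holds in general. We do not treat nonparametrically estimated scores in the weights, and we report no numerical study.

\appendix
\section*{Appendix A: Proofs}

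Optimizers are chosen by fixed measurable rules, $0/0=0$, and constants $C$ may change from line to line. We use three published inequalities.
\begin{itemize}
\item[(F1)] Let independent centered variables be bounded by $\beta$ and have total variance $\nu^2$. The Wasserstein-1 distance between their sum and $N(0,\nu^2)$ is at most $C\beta$, with $C$ absolute (Chen et al., 2011, Chapter 4).
\item[(F2)] Let $A_k$ be independent positive semidefinite $d\times d$ matrices of norm at most $\ell$. For every $s>0$ (Tropp, 2015, Theorem 5.1.1),
\[
\E\lambda_{\max}\big(\textstyle\sum_kA_k\big)\le s^{-1}(e^s-1)\,\lambda_{\max}\big(\sum_k\E A_k\big)+s^{-1}\ell\log d .
\]
\item[(F3)] Consider a sum of $m\ge1$ independent uniform signs with coefficients at least $\kappa$. It lies in any given half-open interval of length $2\kappa$ with probability at most $\binom m{\lfloor m/2\rfloor}2^{-m}\le\min(1/2,m^{-1/2})$ (Erd\H{o}s, 1945).
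\end{itemize}

\subsection*{A.1 Proof of Proposition~\ref{prop:fail}}

Take blocks $k=1,\dots,N/4$ of units $j=1,\dots,4$, with scalar covariate $100k+j$. The dose density is constant on $[0,1)$ and on $[1,2]$, with $\P(Z\ge1)=4/5,1/5,1/2,1/2$ for $j=1,2,3,4$. Let $Y(z)=\one\{j=1\}+z/100$. Find the optimal perfect matching for the squared Mahalanobis distance, which is proportional to $(x-x')^2$, with an infinite caliper penalty.

Within a block, $\{1,2\}$ is forbidden exactly when its doses lie on opposite sides of $1$, since its smaller probability is then $1/17$. All other pairs in a block have probabilities at least $1/5$. The optimum stays within blocks. Indeed, $s\ge1$ pairs across blocks cost at least $97^2s$, whereas the at most $2s$ blocks they touch can be matched internally at cost at most $16s$. The algorithm therefore chooses $\{1,2\},\{3,4\}$ when allowed and $\{1,3\},\{2,4\}$ otherwise.

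The error $\sum(V_e-\mu_e)$ of a block is linear in $Y$. For the part $\one\{j=1\}$ we have $\mu_e=0$, and only the pair containing unit 1 contributes. If its two doses are on the same side of $1$, its mean contribution is zero by symmetry. Otherwise, either unit 1 is high and units 2 and 3 are low, or the reverse holds. The mean is therefore
\[
\tfrac45\cdot\tfrac45\cdot\tfrac12\cdot\tfrac54-\tfrac15\cdot\tfrac15\cdot\tfrac12\cdot5=0.3 .
\]
For the part $z/100$, each pair has $|V_e-\mu_e|\le 2|p_{e,B_e}^{-1}-2|/100\le0.06$. So the mean error of a block is at least $0.18$.

Blocks are independent and identically distributed, and all the variables are bounded. With $Q$ an intercept, $W(\widehat\lambda_*-\lambda)$ thus grows linearly in $N$ almost surely, while $WS_*=O(\sqrt N)$. The block sums of $\mu_e^2$ and of $p_{e1}p_{e2}(D_{e1}/p_{e1}-D_{e2}/p_{e2})^2$, which is the variance formula of FHZ, have positive means. Their three conditions follow from boundedness and the strong law. \qed

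\subsection*{A.2 Proof of Proposition~\ref{prop:layers}}

By the theorem of Vizing (1964), the edges of a graph of maximum degree $\Delta$ can be partitioned into at most $\Delta+1$ sets $E_c$ of disjoint pairs. Let $\cL_c$ be $E_c$ or, under overlap, the set of its pairs with $\min(p_{e1},p_{e2})\ge\varepsilon$. Membership depends only on unordered doses. Let $\cG_c$ be generated by the unordered doses of the pairs in $E_c$, the orientations of the pairs in $E_c\setminus\cL_c$, and the doses of the units not covered by $E_c$.

The set $E_c$ is nonrandom and the doses are independent, so (iii) follows from Bayes' rule. Together, $\cG_c$ and a vector $b$ specify all the doses, and running the algorithm on them gives $a(b)$. Property (i) is clear. The same construction applies to any nonrandom proper edge coloring. \qed

\subsection*{A.3 Proof of Proposition~\ref{prop:couple}}

For $b\in\{1,2\}^n$ and $a\in\{0,1\}^n$, define the box
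\[
C(b,a)=\big\{r:\ r_{e,3-b_e}=-a_e,\ \ 0\le r_{e,b_e}\le p_{e,3-b_e}/p_{e,b_e}\ \text{ for all }e\big\}.
\]

\begin{lemma}\label{lem:game}
For every convex $F:\mathbb{R}^{2n}\to\mathbb{R}$,
\[
\E\max_{a\in\{0,1\}^n}\ \min_{r\in C(B,a)}F(r)\le\E F(R).
\]
\end{lemma}

\begin{proof}
Let $n=1$, drop the index $e$, and let $a^{(j)}$ attain the maximum when $B=j$. The point $(a^{(2)}X_1,a^{(1)}X_2)$ lies in $C(B,a^{(B)})$ for both values of $B$. By convexity,
\[
F(a^{(2)}X_1,a^{(1)}X_2)\le p_2F(a^{(2)}X_1/p_2,0)+p_1F(0,a^{(1)}X_2/p_1).
\]
Since $\E X_j=0$, Jensen's inequality shows that changing an $a^{(j)}$ from $0$ to $1$ cannot decrease the expectation of the right side. When both equal $1$, that expectation is $\E F(R)$.

For $n>1$, let primes denote the first $n-1$ pairs, and put
\[
G(b',r_n)=\max_{a'}\min_{r'\in C(b',a')}F(r',r_n).
\]
This is convex in $r_n$, because minimizing over a fixed convex set and taking a maximum both preserve convexity. Moving $\max_{a'}$ inside $\min_{r_n}$ can only increase the value, so
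\[
\max_a\min_{r\in C(b,a)}F(r)\le\max_{a_n}\min_{r_n\in C(b_n,a_n)}G(b',r_n).
\]
Fix $b'$ and apply the case $n=1$ to $G(b',\cdot)$. Since $B_n$ is independent of $B'$, the expectation of the left side is at most $\E G(B',R_n)$, with $R_n$ independent of $B'$. Now fix $R_n$ and apply the induction hypothesis to $F(\cdot,R_n)$.
\end{proof}

We claim that some coupling of $B$ and $R$ satisfies
\begin{equation}\label{eq:lp}
\E(R\mid B=b)\in C(b,a(b))\qquad\text{for all }b.
\end{equation}
This is a linear feasibility problem in the joint probabilities. As the coupling varies, the arrays $(\E(R\mid B=b))_b$ form a polytope. Suppose that it misses the compact convex set $\prod_bC(b,a(b))$. Strict separation gives vectors $u(b)$ with
\[
\E\min_{r\in C(B,a(B))}u(B)^\top r>\max_{\text{couplings}}\E\,u(B)^\top R=:v.
\]
By linear programming duality for the transportation problem, there are functions $\varphi_1,\varphi_2$ such that $\varphi_1(b)+\varphi_2(r)\ge u(b)^\top r$ on the supports and $\E\varphi_1(B)+\E\varphi_2(R)=v$. The convex function $F(r)=\max_b\{u(b)^\top r-\varphi_1(b)\}$ then satisfies
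\[
\E\min_{r\in C(B,a(B))}F(r)>v-\E\varphi_1(B)=\E\varphi_2(R)\ge\E F(R).
\]
This contradicts Lemma~\ref{lem:game} and proves \eqref{eq:lp}.

Set $r(b)=\E(R\mid B=b)$ and $w_e(b)=a_e(b)+r_{e,b_e}(b)\in[0,1/p_{e,b_e}]$. The conditional Jensen inequality gives the convex comparison, and \eqref{eq:R} gives the two moment statements. If $a\equiv1$, then $r_{ej}(B)\le X_{ej}$ and both sides have mean zero. They are therefore equal, so $w_e(b)=1/p_{e,b_e}$. \qed

\subsection*{A.4 Proofs of Theorem~\ref{thm:main} and Remark~\ref{rem:suff}}

\emph{Part (a).} In layer $c$, let $U_c=r^\top y$ and $\eta_c=(p_{e1}r_{e1}+p_{e2}r_{e2})_{e\in\cL_c}$. Let $\beta_c\le\beta$ be the maximum in Condition~\ref{c1} over this layer alone, which is $\cG_c$-measurable. Apply \eqref{eq:id} to the vector with entries $D_{ej}-p_{ej}\widehat V_e$. Since $\widehat V_c-m_c=H_c(V_c-\mu_c)$,
\[
\widehat T-T=\sum_c\big\{U_c-\eta_c^\top H_c(V_c-\mu_c)\big\}.
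\]
By \eqref{eq:var}, $\E\{(\eta_c^\top v)^2\mid\cG_c\}\le\|v\|^2$ for every $\cG_c$-measurable $v$. Summing over an orthonormal basis of the range of $H_c$ gives $\E(\|H_c\eta_c\|^2\mid\cG_c)\le L$.

Given $\cG_c$, the $V_e$ are independent with means $\mu_e$, and $|V_e-m_e|=|y_{e,B_e}|/p_{e,B_e}\le\beta_c$. Hence
\begin{equation}\label{eq:mom}
\E\big(\|H_c(V_c-\mu_c)\|^2\mid\cG_c\big)\le L\beta_c^2,\qquad \Var\big(\|V_c-m_c\|^2\mid\cG_c\big)\le\beta_c^2\sigma_c^2 .
\end{equation}
The second bound gives $\|V_c-m_c\|=\sigma_c+O_P(\beta_c)$. Together, these estimates yield
\[
\widehat T-T=\sum_cU_c+O_P(\beta),\qquad S=\sigma+O_P(\beta).
\]
Also $\E(U_c/\sigma_c)^2\le1$ by \eqref{eq:var}. Conditions~\ref{c1} and~\ref{c2} now imply
\begin{equation}\label{eq:A}
|\widehat T-T|/S\le A+o_P(1),\qquad A=\sum_c\omega_c|U_c|/\sigma_c .
\end{equation}

Let $g=\E(|N(0,1)|-\zeta)_+=2\phi(\zeta)-\alpha\zeta=\alpha(t_\alpha-\zeta)>0$. The function $(|x|-\zeta)_+$ is convex and 1-Lipschitz. Proposition~\ref{prop:couple}, \eqref{eq:R} and (F1) therefore give
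\[
\E\{(|U_c|/\sigma_c-\zeta)_+\mid\cG_c\}\le\min\{1,\ g+C\beta_c/\sigma_c\}.
\]
Every subsequence has a further subsequence on which $\chi$ is constant and the $\omega_c$ converge. Along it, $\beta_c/\sigma_c\to0$ in probability for each layer with a positive limiting share. By convexity and bounded convergence, $\limsup\E(A-\zeta)_+\le g$. Markov's inequality and \eqref{eq:A} give, for small $\delta>0$,
\[
\limsup\P(|\widehat T-T|>t_\alpha S)\le g/(t_\alpha-\zeta-\delta).
\]
The right side tends to $\alpha$ as $\delta\downarrow0$.

\emph{Part (b).} Here $a\equiv1$ and $w_ep_{e,B_e}=1$, so $\widehat T=\sum_eV_e$. The bounds \eqref{eq:mom} hold with $\beta'=\max|y_{ej}|/p_{ej}$ in place of $\beta_c$, so $S/\sigma\to1$ in probability. The error $\sum_e(V_e-\mu_e)$ has independent centered terms bounded by $2\beta'$, and variance $\nu^2\le\sigma^2$. By (F1), it is within Wasserstein distance $o(\sigma)$ of $N(0,\nu^2)$. Thus, for small $\delta>0$,
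\[
\P\{|\widehat T-T|>(\zeta-\delta)\sigma\}\le\P\{|N(0,1)|>\zeta-2\delta\}+o(1),
\]
which proves the coverage claim.

Under the second condition of FHZ, all values of $V_e$ and all entries of $Q$ are $O(I^{1/4})$, and $\|V\|=O(\sqrt I)$. Under the third, $(Q^\top Q)^{-1}Q^\top\mu$ is bounded, $\|(Q^\top Q)^{-1}\|=O(1/I)$, and $\sigma^2\ge\nu^2\ge I/C$. Hence $\beta'/\sigma=O(I^{-1/4})$ and $\max h_e=O(I^{-1/2})$. Finally, $|WS_*-S|\le\|V^\circ-V\|=O(1)$.

\emph{Remark~\ref{rem:suff}.} The variables $V_e$, $m_e$ and $\beta$ are bounded, which gives Condition~\ref{c1} and $S=O(\sqrt N)$. We have $\sigma_c^2=\min_m\sum_{e\in\cL_c}\E\{(V_e-m)^2\mid\cG_c\}$, and the minimum may be restricted to a fixed bounded interval. Changing the doses of one pair in $E_c$ thus changes $\sigma_c^2$ by $O(1)$. The Efron--Stein inequality gives $\Var(\sigma_c^2)=O(N)$, so $\sigma_c=(\E\sigma_c^2)^{1/2}+O_P(N^{1/4})$. Condition~\ref{c2} holds with $\omega_c\propto(\E\sigma_c^2)^{1/2}$. \qed

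\subsection*{A.5 Proof of Proposition~\ref{prop:poly}}

Condition on $\cG_c$ and let $P=\diag(p_{ej})$. The rule $r(\cdot)$ of Proposition~\ref{prop:couple} satisfies $\E P^{1/2}rr^\top P^{1/2}\preceq\Id$. Since it takes values in the boxes $C(b,a(b))$, it also satisfies $\|P^{1/2}r\|^2\le N/\varepsilon$.

The vectors $b^k$ are independent with the law of $B$, and $r^k=r(b^k)$ is an admissible choice in step 2. Writing the optimum as $\Lambda_c=\kappa P^{-1}$, we obtain from (F2)
\[
\E(\kappa\mid\cG_c)\le\inf_{s>0}\Big\{\frac{e^s-1}s+\frac{N\log N}{\varepsilon Ks}\Big\}=1+o(1).
\]
By \eqref{eq:cert}, the returned weights satisfy \eqref{eq:var} up to a nonrandom factor $1+o(1)$. This is the only property of the weights used to derive \eqref{eq:A}. It also gives $\E A^2\le1+o(1)$, and Chebyshev's inequality completes the proof. \qed

\subsection*{A.6 Proof of Theorem~\ref{thm:finite}}

\emph{Part (a).} By \eqref{eq:id}, $\widetilde T-T=\sum_cU_c$, where now $U_c=r^\top D$ in layer $c$. Since $|D_{ej}|\le2$, \eqref{eq:cert} gives $\E\{U_c^2/(4\tr\Lambda_c)\}\le1$ and $\E U_c^2\le4\E\tr\Lambda_c$. By the Cauchy--Schwarz inequality,
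\[
(\widetilde T-T)^2\le\widetilde S^2\sum_c\frac{\pi_cU_c^2}{4\tr\Lambda_c},\qquad(\widetilde T-T)^2\le\sum_c\frac{U_c^2}{\pi_c}.
\]
Apply Markov's inequality to the first sum and take expectations in the second.

\medskip
For the other parts, put $\psi(k)=k\log(eN/k)$, which is concave and increasing on $[0,N]$. Fix a layer with $n\ge1$ pairs and condition on $\cG_c$. Let $k(b)=\sum_ea_e(b)$ and $\bar k=\E k(B)$. Let $\mathcal{S}$ be the set of positive semidefinite $2n\times2n$ matrices with unit diagonal. For $\Sigma\in\mathcal{S}$, let $\rho_\Sigma(b)^2$ be the minimum of $r^\top\Sigma r$ subject to $r_{e,3-b_e}=-a_e(b)$ for all $e$.

\begin{lemma}\label{lem:sparse}
If every $p_{ej}\ge\varepsilon$, then $\E\rho_\Sigma(B)^2\le C_\varepsilon\psi(\bar k)$ for all $\Sigma\in\mathcal{S}$.
\end{lemma}

\begin{proof}
Assume $\bar k>0$, since otherwise the claim is trivial. Write $\Sigma$ as the Gram matrix of unit vectors $v_i$, indexed by $i=(e,j)$. Call $(e,B_e)$ \emph{observed}, and call $u$ a \emph{witness} if $\|u\|\le1$ and $u$ is orthogonal to every observed $v_i$. Then $\rho_\Sigma(B)$ is the distance from $\sum_ea_e(B)v_{e,3-B_e}$ to the span of the observed vectors. For some witness $u$, it is therefore at most the sum of the $k(B)$ largest values of $|\langle u,v_i\rangle|$.

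Choose $C_0\ge9$ with $9(2+\log C_0)/C_0\le\varepsilon/2$. For $1\le m\le n$, put $\ell_m=\log(eN/m)$ and $\tau_m^2=C_0\ell_m/m$. Call $m$ \emph{bad} if some witness has $|\langle u,v_i\rangle|\ge\tau_m$ for at least $m$ indices. We show that
\begin{equation}\label{eq:bad}
\P(m\text{ is bad})\le e^{-\varepsilon m/2}.
\end{equation}
We may assume that $\tau=\tau_m\le1$. We use a perceptron covering argument, as in Zhang (2002). Given $\|u\|\le1$, start from $q=0$. While some $i$ has $|\langle u-q,v_i\rangle|>\tau/3$, add $\pm(\tau/3)v_i$ to $q$, with the sign of that inner product. Each step reduces $\|u-q\|^2$ by at least $\tau^2/9$, so there are at most $d=9/\tau^2\in[9,N]$ steps. There are at most $2N$ signed vectors, so the final $q$ lies in a nonrandom set of size at most
\[
\binom{2N+\lfloor d\rfloor}{\lfloor d\rfloor}\le\Big(\frac{3eN}d\Big)^d=\Big(\frac{C_0\ell_me^{\ell_m}}3\Big)^d\le e^{d\ell_m(2+\log C_0)}\le e^{\varepsilon m/2}.
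\]
If $u$ shows that $m$ is bad, the set $\{i:|\langle q,v_i\rangle|>\tau/2\}$ has at least $m$ elements and none is observed. A fixed set of at least $m$ indices is entirely unobserved with probability at most $(1-\varepsilon)^m$: the probability is zero if it contains both indices of a pair, and otherwise independence applies. A union bound over $q$ proves \eqref{eq:bad}.

Let $m_0$ be the largest bad $m$, or zero if there is none, and write $k=k(B)$. Then $\rho_\Sigma(B)\le\min(k,m_0)+\sum_{m\le k}\tau_m$. For $k\ge1$, the inequality $\ell_m\le\ell_k\{1+\log(k/m)\}$ gives
\[
\sum_{m\le k}\tau_m\le\sqrt{C_0k\ell_k}\int_0^1\sqrt{\frac{1+\log(1/x)}x}\,dx\le C_\varepsilon\sqrt{\psi(k)} .
\]
Thus $\rho_\Sigma(B)^2\le2km_0+C_\varepsilon\psi(k)$. By \eqref{eq:bad}, for every $t\ge0$,
\[
\E(km_0)\le t\bar k+N\,\E(m_0-t)_+\le t\bar k+C_\varepsilon Ne^{-\varepsilon t/2}.
\]
Take $t=(2/\varepsilon)\log(N/\bar k)$ and use $\E\psi(k)\le\psi(\bar k)$.
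\end{proof}

We next find one rule that works for all $\Sigma$. Let $\mathcal{R}$ be the compact convex set of rules $r(\cdot)$ of the form \eqref{eq:r} with $\|r(b)\|^2\le2n^2$ for all $b$. Given $\Sigma\in\mathcal{S}$, let $r(b)$ be the minimizer for $\Sigma'=(\Sigma+\Id)/2\in\mathcal{S}$. Then
\[
r(b)^\top\Sigma r(b)+\|r(b)\|^2=2\rho_{\Sigma'}(b)^2\le2n^2,
\]
where the inequality follows by comparison with the vector whose observed entries are zero. So this rule lies in $\mathcal{R}$, and Lemma~\ref{lem:sparse} gives $\E r^\top\Sigma r\le C_\varepsilon\psi(\bar k)$.

The objective is convex in the rule and linear in $\Sigma$. By the minimax theorem, a single $r_*\in\mathcal{R}$ satisfies $\max_{\Sigma\in\mathcal{S}}\tr(\Sigma\Gamma)\le C_\varepsilon\psi(\bar k)$, where $\Gamma=\E r_*r_*^\top$. By semidefinite duality, with both programs strictly feasible, this maximum equals $\min\{\tr\Lambda:\Lambda\text{ diagonal},\ \Lambda\succeq\Gamma\}$. Let $\Lambda_*$ attain the minimum, and put
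\[
\Lambda'=\Lambda_*+2n^2K^{-1}\log(2n)\,\Id,\qquad A_k=K^{-1}(\Lambda')^{-1/2}r_*(b^k)r_*(b^k)^\top(\Lambda')^{-1/2}.
\]
Then $\|A_k\|\le1/\log(2n)$ and $\sum_k\E A_k\preceq\Id$. By (F2) with $s=1$, $\kappa=\lambda_{\max}(\sum_kA_k)$ has mean less than $3$. The choice $r^k=r_*(b^k)$, $\Lambda=\kappa\Lambda'$ is feasible in Procedure~\ref{proc}. Averaging over $\cG_c$, and using the concavity of $\psi$ and $K\ge N^5$, we obtain
\begin{equation}\label{eq:trace}
\E\tr\Lambda_c\le C_\varepsilon\{\psi(k_c)+N^{-2}\log N\},\qquad k_c=\E|M\cap\cL_c| .
\end{equation}

\emph{Part (b).} Since $\sum_ck_c\le N/2$, concavity gives $\sum_c\psi(k_c)\le(N/2)\log(2e\chi)$. The claim follows from \eqref{eq:trace} and $\chi\le\Delta+1\le N$.

\emph{Part (c).} A pair of rank $s$ meets at most $2(s-1)$ other pairs of rank at most $s$, so its color is at most $2s-1$. Hence $\chi\le2N$ and $\sum_cc^{1+\delta}k_c\le4C_1N$. For $t\ge0$ we have $\psi(k)\le k(1+t)+Ne^{-t}$. Taking $t=4\log c$ in \eqref{eq:trace} gives
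\[
\E\widetilde S^2\le C\sum_{c\le2N}c^{1+\delta/2}\big\{k_c(1+4\log c)+Nc^{-4}+N^{-2}\log N\big\}\le CN ,
\]
as claimed. \qed

\subsection*{A.7 Proof of Theorem~\ref{thm:lower}}

We put a prior on the potential outcomes under which they are linear in independent uniform signs. Suppose that, on an event of probability at least $7/8$ determined by the doses, there are $m$ signs that affect no observed outcome and have coefficients at least $\kappa$ in $T$. Condition on the doses, the remaining signs and any randomization. The interval is then fixed, with length $\ell$ say. By (F3), it covers $T$ with probability at most $1/2+\ell/(2\kappa\sqrt m)$. Averaging gives $3/4\le1/8+1/2+\E\ell/(2\kappa\sqrt m)$, so
\begin{equation}\label{eq:LO}
\E\ell\ge\kappa\sqrt m/4 .
\end{equation}
The same bound then holds for some fixed choice of the signs.

Let $h\le\Delta$ be a large integer, and let $g=\lfloor(\log h)/2\rfloor$. A \emph{block} has $h$ probes, labeled by the residues $i$ modulo $h$, and $h$ donors. The candidate pairs join a probe and a donor of the same block, so the degree is $h$. A \emph{group} consists of $g$ blocks. Form $\lfloor N/(2gh)\rfloor$ groups.

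Divide $[1/2,1]$ into $h$ equal cells, also labeled modulo $h$. Each group has its own signs $\varsigma_j$, one for each residue $j$. The potential outcome of a probe labeled $i$ is $\varsigma_j$ on cell $i+j$ and zero on $[0,1/2)$. All other units have outcome zero.

In each group, the algorithm finds the first $j^*$ such that no probe labeled $i$ has its dose in cell $i+j^*$, for any $i$. If there is none, it forms no pairs in that group. Otherwise, it pairs each probe $i$ whose dose is below $1/2$ with the first donor of its block whose dose is in cell $i+j^*$, if such a donor exists. Different probes in a block use different cells, so the pairs are disjoint. The sign $\varsigma_{j^*}$ affects no observed outcome, and every pair formed has $\mu_e=\varsigma_{j^*}$.

A given $j$ qualifies with probability $\{1-1/(2h)\}^{gh}\ge e^{-g}\ge h^{-1/2}$, and these events are pairwise negatively correlated. By Chebyshev's inequality, $j^*$ exists with probability at least $1-h^{-1/2}$. With probability tending to one as $h\to\infty$, at least $gh/3$ probes of the group have doses below $1/2$. Given the doses of the probes, each of these finds a donor with probability $1-\{1-1/(2h)\}^h>0.39$, and the corresponding indicators have nonpositive covariances.

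So there is an absolute $h_0$ such that, for $h\ge h_0$, a group forms at least $gh/10$ pairs with probability at least $15/16$. By Markov's inequality, at least half of the groups do so with probability at least $7/8$. If $2gh\le N$, then \eqref{eq:LO} applies with $\kappa=gh/10$ and $m\ge N/(8gh)$, and gives
\begin{equation}\label{eq:low}
\E\ell\ge C^{-1}\sqrt{Ngh}.
\end{equation}

For $\Delta\ge h_0$ and $N$ large, take the largest $h\in[h_0,\Delta]$ with $2gh\le N$. Either $h=\Delta$, or maximality gives $gh\ge N/8$. In both cases \eqref{eq:low} is the claimed bound.

For $\Delta<h_0$, it suffices to prove a bound of order $\sqrt N$. Use $\lfloor N/2\rfloor$ fixed pairs and $Y_n(z)=\varsigma_n\one\{z\ge1/2\}$. For large $N$, with probability at least $7/8$, at least $N/8$ pairs have doses on both sides of $1/2$. In each such pair, the sign of the lower-dose unit is unobserved and has coefficient one. Now apply \eqref{eq:LO}. \qed

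To see that Theorem~\ref{thm:finite}(c) fails for $\delta=0$, apply the construction to only $\lfloor N/h\rfloor$ units, with $h=\lfloor N^{1/3}\rfloor$. Place the blocks far apart in covariate space. Every selected pair then has rank below $2h$, so $\sum_{e\in M}\rk(e)\le N$. Yet \eqref{eq:low}, with $\lfloor N/h\rfloor$ in place of $N$, gives expected length at least $C^{-1}\sqrt{N\log N}$.

\subsection*{A.8 Proof of Corollary~\ref{cor:unknown}}

Overlap holds with $\varepsilon=1/(1+C_1^4)$ at every parameter value, and the definition of $T$ does not involve the parameter. For the joint laws of the doses,
\begin{equation}\label{eq:chi}
\E_{\theta'}(d\P_\theta/d\P_{\theta'})^2\le(1+C_1^3\|\theta-\theta'\|^2)^N\le\exp(C_1^3N\|\theta-\theta'\|^2).
\end{equation}
The bound is unchanged when we append the simulation carried out at a grid point, because its law given the doses does not depend on the true parameter.

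Some grid point $\theta'$ lies within $\delta N^{-1/2}$ of $\theta$. By \eqref{eq:chi}, the two laws are within total variation distance $C\delta$. By Theorem~\ref{thm:finite}(a), the interval computed at $\theta'$ therefore misses $T$ with $\P_\theta$-probability at most $\alpha+C\delta$. It is included whenever $\theta\in\widehat\Theta$, which proves the coverage claim.

For the length, choose $s$ so that, with probability as close to one as desired, all included grid points lie within $sN^{-1/2}$ of $\theta$. There are at most $(1+2s/\delta)^d$ such points. For each of them, Theorem~\ref{thm:finite} gives $\E_{\theta'}(|\widetilde T-T|+\alpha^{-1/2}\widetilde S)^2\le CN$. Markov's inequality, \eqref{eq:chi} and the Cauchy--Schwarz inequality then give
\[
\P_\theta\big(|\widetilde T-T|+\alpha^{-1/2}\widetilde S>t\sqrt N\big)\le C\exp(C_1^3s^2/2)/t .
\]
Take a union bound over these points and let $t\to\infty$. \qed

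\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Baiocchi, M., Small, D. S., Lorch, S. and Rosenbaum, P. R. (2010). Building a stronger instrument in an observational study of perinatal care for premature infants. \emph{J. Amer. Statist. Assoc.} 105, 1285--1296.

Berger, R. L. and Boos, D. D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.

Brown-Cohen, J. (2021). Faster algorithms and constant lower bounds for the worst-case expected error. arXiv:2112.13832.

Chen, J. Y., Valiant, G. and Valiant, P. (2020). Worst-case analysis for randomly collected data. \emph{NeurIPS}. arXiv:1911.03605.

Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Erd\H{o}s, P. (1945). On a lemma of Littlewood and Offord. \emph{Bull. Amer. Math. Soc.} 51, 898--902.

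Fogarty, C. B. (2018). On mitigating the analytical limitations of finely stratified experiments. \emph{J. R. Stat. Soc. B} 80, 1035--1056.

Frazier, A., Heng, S. and Zhou, W. (2024). Bias mitigation in matched observational studies with continuous treatments: calipered non-bipartite matching and bias-corrected estimation and inference. arXiv:2409.11701.

Guo, K. and Rothenh\"ausler, D. (2023). On the statistical role of inexact matching in observational studies. \emph{Biometrika} 110, 631--644.

Heng, S., Shen, Y. and Guo, Z. (2026). Propensity score propagation: a general framework for design-based inference with unknown propensity scores. arXiv:2601.13150.

Janson, S. (2004). Large deviations for sums of partly dependent random variables. \emph{Random Structures Algorithms} 24, 234--248.

Jin, Y. (2026). When does inexact matching ensure balance and inference without adjustment? arXiv:2610.10873.

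Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

Lu, B., Zanutto, E., Hornik, R. and Rosenbaum, P. R. (2001). Matching with doses in an observational study of a media campaign against drug abuse. \emph{J. Amer. Statist. Assoc.} 96, 1245--1253.

Pashley, N. E., Basse, G. W. and Miratrix, L. W. (2021). Conditional as-if analyses in randomized experiments. \emph{J. Causal Inference} 9. arXiv:2008.01029.

Pimentel, S. D. and Huang, Y. (2024). Covariate-adaptive randomization inference in matched designs. \emph{J. R. Stat. Soc. B} 86. arXiv:2207.05019.

Pimentel, S. D. and Yu, R. (2024). Re-evaluating the impact of hormone replacement therapy on heart disease using match-adaptive randomization inference. arXiv:2403.01330.

Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.} 36, 423--439.

Tropp, J. A. (2015). An introduction to matrix concentration inequalities. \emph{Found. Trends Mach. Learn.} 8, 1--230.

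Vizing, V. G. (1964). On an estimate of the chromatic class of a $p$-graph. \emph{Diskret. Analiz} 3, 25--30.

Zhang, T. (2002). Covering number bounds of certain regularized linear function classes. \emph{J. Mach. Learn. Res.} 2, 527--550.

Zhu, J., Zhang, J., Guo, Z. and Heng, S. (2023). Randomization-based inference for average treatment effects in inexactly matched observational studies. arXiv:2308.02005.

\endgroup
\end{document}
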